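\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wh}{\mathrm{Wh}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Prophet inequalities for a treatment-adherence restless bandit:\\ minimax optimality of Whittle's index policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much capacity-constrained adherence outreach can gain from predicting lapses, in the belief-state restless bandit model of Ni\~no-Mora and Pellitero Garc\'{\i}a. In that model Whittle's index policy makes no use of observations. We compare it with a prophet who sees every patient's latent state and all lapses and recoveries of the next $L$ periods. For every $L\ge2$, the prophet earns at most $L+1$ times the discounted reward of Whittle's policy, whatever the cohort size $N$, capacity $M$, patient parameters, and initial beliefs. No nonanticipative controller has a smaller worst-case factor, even with full state observation. For a fixed discount factor $\beta$, the exact factor is $1+\beta+\cdots+\beta^L$ whenever this sum is at least $3$. With unlimited foresight, the worst-case factor is $\ln(N/M)-\ln\ln(N/M)+\ln2+o(1)$ as $N/M\to\infty$, both for Whittle's policy and for the fully observed optimum. The two factors also agree to leading order at all intermediate horizons. The proofs rest on a lower bound for the value of Whittle's policy that separates across patients and holds in every finite cohort.
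\end{abstract}

\section{Introduction}
\label{s:intro}

Health services that support treatment adherence can contact only a small share of their patients each day. Two investments promise to direct those contacts better: devices that report who is currently nonadherent, and predictive models that anticipate who will be \citep{killian19}. This paper bounds what the two can achieve together. We determine the largest factor by which perfect monitoring and perfect forecasts can outperform an index policy that uses neither.

We work in the \emph{restless multi-armed bandit} model of \citet{nmpg26}. Each of $N$ patients alternates between two hidden states, and each of the $M$ interventions available per period resets one patient to adherence. Those authors prove indexability and find the Whittle index in closed form. They also note that beliefs evolve deterministically, since the reset erases whatever a contact reveals. Whittle's policy is therefore a calendar that can be printed in advance. Their experiments place it close to a Lagrangian bound, but that bound applies only to controllers with the same information.

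Our benchmark is a \emph{prophet} with the same capacity who knows the latent dynamics $L$ periods ahead. Against the prophet, Whittle's policy has three handicaps: it cannot see the future, it cannot see the present, and it is a heuristic even for its own information. We show that for $L\ge2$ the last two add nothing to the worst case. The policy attains the best factor available to any nonanticipative controller, without being tuned to $L$.

The proof cuts the reward into layers, one for each value of the index. On the recurrent range of beliefs, the slope of the Whittle index is proportional to the discounted time for which one intervention keeps a patient at or below that belief. This lets us bound each layer in two ways and combine the bounds into a sum of single-patient terms. No convergence or mixing property of the multi-patient dynamics is needed.

\paragraph{Contributions}
The paper provides: (i) a separable lower bound on the value of Whittle's policy (Theorem~\ref{the:sep}); (ii) its exact worst-case ratio against an $L$-period forecast, with a matching lower bound for all nonanticipative controllers (Theorem~\ref{the:main}); (iii) the leading-order dependence of both ratios on $N/M$, uniformly in $L\ge2$ (Theorem~\ref{the:unif}); (iv) their common three-term expansion under long forecasts (Theorem~\ref{the:three}); and (v) examples showing that the myopic and round-robin rules, and a natural simplification of the Whittle index, miss the optimal factor (Proposition~\ref{pro:others}). For $L\le1$ we prove the upper bound $3$ but do not determine the exact ratio of Whittle's policy.

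\subsection{Related work: index policy guarantees and lookahead}

The standard guarantees for the policy of \citet{whit88} compare it with the optimum under equal information. \citet{wewe90} prove asymptotic optimality under a global attractor condition. \citet{gms10} obtain a factor $2$ for a modified index rule on a class of average-reward restless bandits. For outreach with observed states, \citet{baek23} give an approximation guarantee for one step of policy improvement. Under the average criterion, the present belief model is a recharging bandit, for which near-optimal and constant-factor schedules are known \citep{ki18,pcs22}. \citet{pft26} find the exact ratio of no-regret learners under geometric recharge. None of these benchmarks sees the future.

Comparisons with a prophet originate in optimal stopping \citep{ks77}, where a single threshold attains the best possible factor $2$ \citep{sc84}. Theorem~\ref{the:main} is a statement of the same kind, with Whittle's policy as the simple rule. \citet{bss10} use anticipative controllers to compute bounds for individual instances. \citet{mbp24} characterize the value of seeing future rewards in Markov decision processes, and \citet{bray26} determines how much lookahead an overloaded loss network needs. Here the forecast concerns transitions, and the competitor is one fixed heuristic without state information. We know of no earlier prophet inequality for Whittle's policy.

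Two ingredients of the proof have precedents. Integrating over index levels is the viewpoint of partial conservation laws \citep{nm20}. Separating saturated from unsaturated periods is familiar from closed queueing systems; see \citet{ms08} for a queueing analysis of an index rule in machine repair.

Sections~\ref{s:model} and~\ref{s:index} define the benchmarks and recall the index. Section~\ref{s:lower} bounds Whittle's policy from below, and Section~\ref{s:forecast} analyzes forecast policies. Sections~\ref{s:fixed} and~\ref{s:capacity} derive the prophet inequalities, Section~\ref{s:others} treats other rules, and Section~\ref{s:concl} lists what remains open. Three calculations are deferred to the Appendix.

\section{Model description and forecast benchmarks}
\label{s:model}

Fix integers $1\le M<N$ and a discount factor $\beta\in(0,1)$. Patient $n$ has a reward $r_n>0$, a lapse probability $p_n>0$, and a spontaneous-recovery probability $q_n>0$, with $\rho_n\triangleq1-p_n-q_n>0$. Put
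\[
\sigma_n\triangleq\beta\rho_n,\qquad s_n\triangleq1-\sigma_n .
\]
At time $t=0,1,\ldots$, the latent state is $Y_n(t)\in\{0,1\}$, where $1$ means adherent. The action $A_n(t)\in\{0,1\}$ indicates an intervention, or \emph{call}, and $\sum_nA_n(t)\le M$. The post-action state is $\widetilde Y_n(t)\triangleq\max\{Y_n(t),A_n(t)\}$, and it earns $r_n\widetilde Y_n(t)$.

Initially $\Prob\{Y_n(0)=0\}=x_n^0\in[0,1]$. For $t\ge1$,
\begin{equation}
\label{eq:shocks}
Y_n(t)=
\begin{cases}
0 & \text{after a \emph{lapse shock} at time $t$ (probability $p_n$)},\\
1 & \text{after a \emph{recovery shock} at time $t$ (probability $q_n$)},\\
\widetilde Y_n(t-1) & \text{if there is no shock at time $t$ (probability $\rho_n$)}.
\end{cases}
\end{equation}
Initial states and shocks are independent across patients and periods. This construction reproduces the transition matrices and expected rewards of \citet{nmpg26}. A patient's shocks divide time into \emph{episodes}: each starts at time $0$ or at a shock, and ends just before the next shock.

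For a bounded sequence $c(t)$, write $\av{c}\triangleq(1-\beta)\sum_{t\ge0}\beta^tc(t)$. The normalized value of a policy $\pi$ is
\[
V^\pi\triangleq\sum_{n=1}^Nr_n\av{\Ex^\pi\widetilde Y_n}.
\]
For $L\in\{0,1,\ldots,\infty\}$, an \emph{$L$-forecast policy} chooses its time-$t$ actions as a function of all initial states, all shocks up to time $t+L$, and an independent random seed. Let $V^L$ be the supremum of $V^\pi$ over these policies, and let
\[
H_L\triangleq\sum_{j=0}^{L}\beta^j .
\]
In particular, $V^0$ bounds the value of every nonanticipative controller, however much it observes.

\begin{remark}[What is being forecast]
\label{rem:coupling}
Transition probabilities do not by themselves specify a patient's future under alternative actions. Representation~\eqref{eq:shocks} is the only one in which the next state is a nondecreasing random function of the post-action state: there are three such maps on $\{0,1\}$, and their probabilities are forced. Any noisy predictor of the next $L$ periods' shocks is covered by $V^L$.
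\end{remark}

In the belief-state problem, the controller sees a latent state only when it calls. The nonadherence belief then satisfies $X_n(0)=x_n^0$ and
\begin{equation}
\label{eq:belief}
X_n(t+1)=p_n+\rho_n\widetilde X_n(t),\qquad
\widetilde X_n(t)\triangleq(1-A_n(t))X_n(t),
\end{equation}
and the expected reward is $r_n(1-\widetilde X_n(t))$. We drop $n$ when discussing one patient. Averaging \eqref{eq:belief} gives $\av{\widetilde X}+\av{AX}=\av X=(1-\beta)x^0+\beta p+\sigma\av{\widetilde X}$. Hence every action sequence satisfies
\begin{equation}
\label{eq:balance}
\av{1-\widetilde X}=y+\frac{\av{AX}}{s},
\qquad
y\triangleq\frac{(1-\beta)(1-x^0)+\beta q}{s},
\end{equation}
where $y$ is the discounted adherence of a patient who is never called. Table~\ref{tab:notation} collects the symbols used in more than one section.

\begin{table}[t]
\centering
\caption{Symbols used across sections.}
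\label{tab:notation}
\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$\sigma,\ s,\ y$ & Discounted persistence $\beta\rho$, its complement, and passive adherence.\\
$m,\ \ell$ & Whittle index and its slope divided by $r$.\\
$u,\ \Delta$ & Discounted call rate and adherence gained over passivity.\\
$V^{\Wh},\ V^0,\ V^L$ & Values of Whittle's policy, full observation, and $L$-period forecasts.\\
$H_L,\ \kappa$ & Discounted length of the forecast window, and the ratio $N/M$.\\
$\mathcal R_L^{\Wh},\ \mathcal R_L^0$ & Worst-case values of $V^L/V^{\Wh}$ and $V^L/V^0$.\\
\bottomrule
\end{tabular}
\end{table}

\section{Whittle index and worst-case ratios}
\label{s:index}

Let $z_\infty\triangleq p/(p+q)$ and $z_k\triangleq z_\infty(1-\rho^{k+1})$ for $k\ge-1$. Thus $z_{k-1}$ is the belief $k$ periods after the most recent call. Define
\[
\ell(z)\triangleq
\begin{cases}
1+\beta+\cdots+\beta^k, & z_{k-1}\le z<z_k,\quad k=0,1,\ldots,\\
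1/s, & z_\infty\le z\le1.
\end{cases}
\]
The only result we import about the model is the index formula, written here through its slopes.

\begin{theorem}[{\citealp[Proposition~4, Lemma~2, and Theorem~2]{nmpg26}}]
\label{the:index}
The discounted single-patient belief-state problem is indexable, with Whittle index
\[
m(x)=r\int_0^x\ell(z)\,\mathrm dz,\qquad 0\le x\le1 .
\]
Moreover, $m(x)=rx/s$ for $x\ge z_\infty$.
\end{theorem}

Whittle's policy calls, in each period, $M$ patients with the largest indices $m_n(X_n(t))$. Its value is denoted by $V^{\Wh}$. Ties may be broken arbitrarily, because our lower bound holds along every resulting belief trajectory. Define
\[
\mathcal R_L^{\Wh}(N,M)\triangleq\sup\frac{V^L}{V^{\Wh}},
\qquad
\mathcal R_L^{0}(N,M)\triangleq\sup\frac{V^L}{V^0},
\]
where both suprema range over $\beta$ and $(r_n,p_n,q_n,x_n^0)_{n\le N}$. No nonanticipative rule has a worst-case ratio below $\mathcal R_L^0$. In particular, $\mathcal R_L^0\le\mathcal R_L^{\Wh}$.

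We need two properties of the index.

\begin{lemma}
\label{lma:index}
\textup{(a)} $m(x)\le rx/s$ for all $x\in[0,1]$.
\textup{(b)} For all $\theta\ge0$,
\[
\int_0^1e^{-\theta\ell(z)}\,\mathrm dz\le\frac{s}{e^\theta-\sigma}.
\]
\end{lemma}
See Appendix~\ref{app:index} for the proof.

\section{A separable lower bound for Whittle's index policy}
\label{s:lower}

\subsection{Single-patient level metrics}

Fix one patient and any action sequence. For a belief level $z\in[0,1]$, let
\[
\phi(z)\triangleq\av{\one\{\widetilde X\le z\}},\qquad
P(z)\triangleq\av{A\,\one\{X>z\}},\qquad
\psi(z)\triangleq\phi(z)-\ell(z)P(z).
\]
Thus $\phi$ measures time spent at or below the level, and $P$ measures calls made from above it.

\begin{proposition}
\label{pro:levels}
The level metrics satisfy $0\le\psi\le1$,
\[
\int_0^1\phi(z)\,\mathrm dz=\av{1-\widetilde X},
\qquad\text{and}\qquad
\int_0^1\psi(z)\,\mathrm dz\ge y .
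\]
\end{proposition}

\begin{proof}
Let $z_{k-1}\le z<z_k$, and consider a call at time $t$ counted in $P(z)$. Whatever the later actions, $X(t+j)\le z_{j-1}\le z$ for $1\le j\le k$. Hence the periods $t,\ldots,t+k$ are all counted in $\phi(z)$, and they contain no other call counted in $P(z)$. These windows are therefore disjoint. The one starting at $t$ has discounted length $\beta^t\ell(z)$, so $\phi(z)\ge\ell(z)P(z)$. For $z\ge z_\infty$ the same argument applies with an infinite window, of discounted length $\beta^t/(1-\beta)\ge\beta^t\ell(z)$. Thus $0\le\psi\le\phi\le1$.

The formula for $\int\phi$ follows from Fubini's theorem. By Theorem~\ref{the:index} and Lemma~\ref{lma:index}(a),
\[
\int_0^1\ell(z)P(z)\,\mathrm dz=\frac{\av{A\,m(X)}}{r}\le\frac{\av{AX}}{s}.
\]
Subtracting this from \eqref{eq:balance} gives $\int\psi\ge y$.
\end{proof}

\subsection{Multi-patient aggregation}

For $0<c<1$ and $u\ge0$, put $b\triangleq4(1-c)$ and
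\begin{equation}
\label{eq:B}
B(u;c,\sigma)\triangleq c\,\frac{e^{bu}-1}{e^{bu}-\sigma}
=c\sum_{j\ge1}s\sigma^{j-1}\bigl(1-e^{-jbu}\bigr).
\end{equation}
The series shows that $B$ is increasing and concave in $u$. The next result holds for every way of dividing the capacity among patients, although the policy itself involves no such division.

\begin{theorem}[Separable lower bound]
\label{the:sep}
Let $u_n\ge0$ satisfy $\sum_nu_n\le M$, and let $0<c_n\le5/9$. Then
\[
V^{\Wh}\ge\sum_{n=1}^Nr_n\Bigl[\frac{y_n}{3}+B(u_n;c_n,\sigma_n)\Bigr].
\]
\end{theorem}

\begin{proof}
All level metrics below refer to the trajectory of Whittle's policy.

\smallskip\noindent
\emph{Step 1: Two bounds at each index level.}
For $\lambda\ge0$, say that a period is \emph{$\lambda$-saturated} if at least $M$ patients have index greater than $\lambda$. Let $S(\lambda)\in[0,1]$ be the discounted average of the indicator of such periods, and write $S_n(z)\triangleq S(m_n(z))$. In a $\lambda$-saturated period, all $M$ calls go to patients with index above $\lambda$. In any other period, every patient with index above $\lambda$ is called. Since $m_n$ is strictly increasing, it follows that
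\begin{equation}
\label{eq:two}
\sum_n\av{A_n\one\{m_n(X_n)>\lambda\}}\ge MS(\lambda),
\qquad
\phi_n(z)\ge1-S_n(z).
\end{equation}

\smallskip\noindent
\emph{Step 2: Separation.}
The second bound in \eqref{eq:two} gives
\begin{equation}
\label{eq:split}
\phi_n=S_n\phi_n+(1-S_n)\phi_n
\ge S_n\ell_nP_n+S_n\psi_n+(1-S_n)^2 .
\end{equation}
To treat the first term on the right, substitute $\lambda=m_n(z)$, so that $\mathrm d\lambda=r_n\ell_n(z)\,\mathrm dz$. The first bound in \eqref{eq:two} yields
\begin{align*}
\sum_nr_n\int_0^1S_n\ell_nP_n\,\mathrm dz
&=\int_0^\infty S(\lambda)\sum_n\av{A_n\one\{m_n(X_n)>\lambda\}}\,\mathrm d\lambda
\ge M\int_0^\infty S(\lambda)^2\,\mathrm d\lambda\\
&\ge\sum_nu_n\int_0^{m_n(1)}S(\lambda)^2\,\mathrm d\lambda
=\sum_nr_n\int_0^1u_n\ell_nS_n^2\,\mathrm dz .
\end{align*}
Combining this with \eqref{eq:split} and Proposition~\ref{pro:levels},
\begin{equation}
\label{eq:quad}
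V^{\Wh}=\sum_nr_n\int_0^1\phi_n\,\mathrm dz
\ge\sum_nr_n\int_0^1\bigl[u_n\ell_nS_n^2+\psi_nS_n+(1-S_n)^2\bigr]\,\mathrm dz .
\end{equation}

\smallskip\noindent
\emph{Step 3: Eliminating $S$.}
Fix $n$ and $z$, and write $\omega=u_n\ell_n(z)$. Minimizing over $S\in\mathbb R$ and using $\psi^2\le\psi$,
\[
\omega S^2+\psi S+(1-S)^2
\ge1-\frac{(1-\psi/2)^2}{1+\omega}
\ge\frac{\omega+3\psi/4}{1+\omega}
\ge\frac{\psi}{3}+\min\Bigl\{\frac{\omega}{1+\omega},\frac59\Bigr\}.
\]
The last inequality is immediate for $\omega\le5/4$. It extends to $\omega>5/4$ because $(\omega+3\psi/4)/(1+\omega)$ increases with $\omega$.

The function $\eta(\omega)=\omega/(1+\omega)$ satisfies
\[
\eta'=(1-\eta)^2=\bigl[(1-c)+(c-\eta)\bigr]^2\ge4(1-c)(c-\eta)=b(c-\eta).
\]
Hence $e^{b\omega}(\eta-c)$ is nondecreasing, and so $\eta(\omega)\ge c(1-e^{-b\omega})$. Since $c_n\le5/9$, the integrand in \eqref{eq:quad} is at least
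\[
\frac{\psi_n(z)}{3}+c_n\bigl(1-e^{-b_nu_n\ell_n(z)}\bigr),\qquad b_n=4(1-c_n).
\]
Integrate over $z$, using Proposition~\ref{pro:levels} and Lemma~\ref{lma:index}(b).
\end{proof}

\begin{corollary}
\label{cor:criterion}
Let $K\ge3$ and $\Delta_1,\ldots,\Delta_N\in[0,1]$. If
\begin{equation}
\label{eq:criterion}
\sum_{n=1}^N\frac{s_n\Delta_n}{K-2\Delta_n}\le M,
\end{equation}
then $\sum_nr_n(y_n+\Delta_n)\le KV^{\Wh}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{the:sep} with $c_n=1/2$ and $u_n$ equal to the $n$th summand in \eqref{eq:criterion}. As $e^{2u}-1\ge2u$, we have $B(u_n;1/2,\sigma_n)\ge u_n/(s_n+2u_n)=\Delta_n/K$.
\end{proof}

\section{Reward and work under forecast policies}
\label{s:forecast}

\subsection{Single-patient upper bounds}

Fix an $L$-forecast policy $\pi$, and define each patient's call rate and gain by
\begin{equation}
\label{eq:uDelta}
u_n\triangleq\av{\Ex^\pi A_n},\qquad
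\Delta_n\triangleq\av{\Ex^\pi\widetilde Y_n}-y_n .
\end{equation}
Then $0\le u_n\le1$, $\sum_nu_n\le M$, and $V^\pi=\sum_nr_n(y_n+\Delta_n)$.

\begin{proposition}
\label{pro:forecast}
For each patient:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $0\le\Delta\le ku+\sigma^k$ for every integer $k\ge0$;
\item $\Delta\le(H_L-1+1/s)\,u$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Y^\circ$ be the path generated by the same initial state and shocks without calls, so that $\av{\Ex Y^\circ}=y$. Let $I(t,j)$ indicate that no shock occurs at times $t-j+1,\ldots,t$. A call affects only the rest of its own episode, and hence
\[
0\le\widetilde Y(t)-Y^\circ(t)\le\max_{0\le j\le t}A(t-j)I(t,j).
\]
With $A=0$ at negative times, the maximum is at most $\sum_{j<k}A(t-j)+\one\{t\ge k\}I(t,k)$. Taking expectations and discounted averages gives (a).

For (b), bound the maximum by the sum. For $j>L$, the action $A(t-j)$ is independent of the $j-L$ shocks at times $t-j+L+1,\ldots,t$. Thus $\Ex[A(t-j)I(t,j)]\le\rho^{(j-L)^+}\Ex A(t-j)$, and
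\[
\Delta\le u\sum_{j\ge0}\beta^j\rho^{(j-L)^+}\le u\Bigl(H_L+\frac{\sigma}{s}\Bigr)=u\Bigl(H_L-1+\frac1s\Bigr).\qedhere
\]
\end{proof}

For $\kappa\ge1$, define
\[
R_L(\kappa)\triangleq1+L\bigl(1-\kappa^{-1/L}\bigr)\quad(1\le L<\infty),
\qquad
R_\infty(\kappa)\triangleq1+\ln\kappa .
\]
The function $\chi_L(u)\triangleq uR_L(1/u)$, with $\chi_L(0)=0$, is increasing and concave on $[0,1]$. Section~\ref{s:capacity} uses the following consequences of Proposition~\ref{pro:forecast}, proved in Appendix~\ref{app:smooth}.

\begin{lemma}
\label{lma:smooth}
\textup{(a)} If $L\ge1$, then $s\Delta\le\chi_L(u)$.
\textup{(b)} For every $L$ and every $a>1$,
\[
\Delta\le\frac{au}{s}+e^{-a}
\qquad\text{and}\qquad
s\Delta\le au+\frac{2e^{-a-1}}{a-1}.
\]
\end{lemma}

\subsection{Homogeneous cohorts with valuable forecasts}
\label{s:examples}

Consider identical patients with $r=1$, $x^0=1$, and persistence $\rho=1-\varepsilon$. We keep $\rho$ fixed and let $q\downarrow0$, with $p=\varepsilon-q$. The law of the episodes does not depend on $q$. Proposition~\ref{pro:forecast}(b) with $L=0$ gives
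\begin{equation}
\label{eq:V0}
V^0\le\frac{N\beta q+M}{1-\beta\rho}.
\end{equation}
The prophet will reserve its calls for long episodes.

\begin{proposition}
\label{pro:examples}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item For fixed $\beta$, $L$, and $M$, the supremum of $V^L/V^0$ over all cohorts is at least $H_L$.
\item Let $0<\varepsilon<1$, and let $J\ge1$ and $k$ be integers with $2J-2\le k\le L$. If $Z$ is binomial with parameters $N$ and $J\varepsilon(1-\varepsilon)^k$, then
\[
\mathcal R_L^0(N,M)\ge\bigl[1+\varepsilon(k-2J+2)\bigr]\Prob\{Z\ge JM\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $V^L$ is nondecreasing in $L$, assume $L<\infty$. In any period, each patient independently starts an episode of more than $L$ periods with probability at least $\varepsilon\rho^L$. The prophet calls as many of these patients as capacity allows. Each call secures $L+1$ adherent periods, and no episode is used twice. Thus
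\[
V^L\ge MH_L\,\Prob\{\mathrm{Bin}(N,\varepsilon\rho^L)\ge M\}.
\]
Divide by \eqref{eq:V0}, and let $q\downarrow0$, then $N\to\infty$, then $\rho\downarrow0$.

(b) Call an episode \emph{long} if it lasts more than $k$ periods. Divide the times $t\ge1$ into blocks of length $J$. Since $k\ge J-1$, a patient starts at most one long episode in a block. The number of patients who do so is therefore distributed as $Z$.

At the last period of a block $\{t,\ldots,t+J-1\}$, the prophet knows who these patients are. It selects $\min\{Z,JM\}$ of them by label and calls them during periods $t+J-1,\ldots,t+2J-2$. These calling windows are disjoint for different blocks.

Each selected episode is called at most $2J-2\le k$ periods after it starts. The selection is independent of the patient's shocks after the first $k+1$ periods of that episode, so the conditional mean length of the episode is $k+1/\varepsilon$. Each call therefore secures at least $k+1/\varepsilon-2J+2$ adherent periods in expectation, and
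\[
\liminf_{\beta\uparrow1}V^L\ge\frac{\Ex\min\{Z,JM\}}{J}\Bigl(k-2J+2+\frac1\varepsilon\Bigr).
\]
The right side of \eqref{eq:V0} tends to $(Nq+M)/\varepsilon$ as $\beta\uparrow1$. Divide, and let $q\downarrow0$.
\end{proof}

\section{Exact prophet inequality for a fixed forecast horizon}
\label{s:fixed}

We now evaluate Theorem~\ref{the:sep} at the prophet's own call rates. A single scalar inequality covers all horizons. Let
\[
\Gamma(u)\triangleq\min\{2u+u/s,\ \ 2u+\sigma^2,\ \ u+\sigma,\ \ 1\}.
\]

\begin{lemma}
\label{lma:scalar}
Let $c=1/2$ if $\sigma\le1/2$, and $c=5/9$ otherwise. Then $3B(u;c,\sigma)\ge\Gamma(u)$ for all $u\ge0$.
\end{lemma}
Appendix~\ref{app:scalar} checks this at the three corners of $\Gamma$.

\begin{theorem}[Minimax optimality of Whittle's policy]
\label{the:main}
For every cohort, capacity, initial belief vector, discount factor, and $0\le L\le\infty$,
\begin{equation}
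\label{eq:main}
V^L\le\max\{3,H_L\}\,V^{\Wh}.
\end{equation}
If $H_L\ge3$, then for each fixed $M$ and $\beta$ the suprema of $V^L/V^{\Wh}$ and of $V^L/V^0$ over all cohorts both equal $H_L$. Moreover, for every $M\ge1$ and every integer $L\ge2$,
\[
\sup_N\mathcal R_L^{\Wh}(N,M)=\sup_N\mathcal R_L^{0}(N,M)=L+1 .
\]
\end{theorem}

\begin{proof}
Put $C=\max\{3,H_L\}$ and fix an $L$-forecast policy $\pi$. For a given patient, take $u$ and $\Delta$ from \eqref{eq:uDelta}, choose $c$ as in Lemma~\ref{lma:scalar}, and write $B=B(u;c,\sigma)$. We claim that $\Delta\le CB$.

If one of the last three terms attains the minimum in $\Gamma(u)$, then Proposition~\ref{pro:forecast}(a) gives $\Delta\le\Gamma(u)\le3B\le CB$. Otherwise $3B\ge2u+u/s\ge3u$, so $B\ge u$. Proposition~\ref{pro:forecast}(b) then gives
\[
\Delta\le(2u+u/s)+(C-3)u\le3B+(C-3)B=CB .
\]
By the claim and Theorem~\ref{the:sep},
\[
V^\pi=\sum_nr_n(y_n+\Delta_n)\le C\sum_nr_n\Bigl[\frac{y_n}{3}+B(u_n;c_n,\sigma_n)\Bigr]\le CV^{\Wh}.
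\]
This proves \eqref{eq:main}. The other statements follow from Proposition~\ref{pro:examples}(a), from $V^{\Wh}\le V^0$, and from $H_L\uparrow L+1$ as $\beta\uparrow1$.
\end{proof}

\begin{remark}[The role of observation]
For the fully informed nonanticipative optimum, the factor $L+1$ is elementary. Let $r^*$ be the sum of the $M$ largest rewards. Repeating the prophet's calls $L$ periods late loses at most $Lr^*$ per period, and always calling the $M$ highest-reward patients earns $r^*$. Hence $V^L\le V^0+Lr^*\le(L+1)V^0$. That argument needs the entire shock history. Theorem~\ref{the:main} obtains the same factor from a fixed index rule that observes nothing.
\end{remark}

\section{Dependence of the worst-case ratio on capacity}
\label{s:capacity}

The cohorts that approach the factor $L+1$ have many patients per call. We now fix $\kappa\triangleq N/M$ and write $\Lambda\triangleq\ln\kappa$. The lower bounds use the Chernoff inequality in the following form: for binomial $Z$ and $\delta>0$,
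\begin{equation}
\label{eq:chernoff}
\Ex Z\ge(1+\delta)JM
\quad\Longrightarrow\quad
\Prob\{Z<JM\}\le\exp\Bigl(-\frac{\delta^2JM}{2(1+\delta)}\Bigr).
\end{equation}

\subsection{Arbitrary forecast horizons}

\begin{theorem}
\label{the:unif}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item For all $N>M$ and $1\le L\le\infty$,
\[
\mathcal R_L^{\Wh}(N,M)\le2+R_L(\kappa)\le3+\ln\kappa .
\]
\item As $\kappa\to\infty$, both $\mathcal R_L^{\Wh}(N,M)$ and $\mathcal R_L^0(N,M)$ equal $(1+o(1))R_L(\kappa)$, uniformly in $M\ge1$ and $2\le L\le\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lma:smooth}(a) and Jensen's inequality, every $L$-forecast policy satisfies
\[
\sum_ns_n\Delta_n\le N\chi_L(M/N)=MR_L(\kappa).
\]
Since $\Delta_n\le1$, condition \eqref{eq:criterion} holds with $K=2+R_L(\kappa)$. The second inequality follows from $1-e^{-\Lambda/L}\le\Lambda/L$.

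(b) \emph{Upper bound.} If $L\le\sqrt\Lambda$, then $R_L(\kappa)\ge(L+1)(1-e^{-\sqrt\Lambda})$, and Theorem~\ref{the:main} applies. If $L>\sqrt\Lambda$, then $R_L(\kappa)\ge\sqrt\Lambda\,(1-e^{-\sqrt\Lambda})\to\infty$, because $L(1-e^{-\Lambda/L})$ increases with $L$. In this case (a) applies.

\emph{Lower bound.} Use Proposition~\ref{pro:examples}(b) with
\[
J=1,\qquad k=\min\{L,\lceil\Lambda^2\rceil\},\qquad
\varepsilon=1-e^{-\Lambda'/k},\qquad \Lambda'=\Lambda-3\ln\Lambda .
\]
Then $\varepsilon\ge(1-o(1))/\Lambda$, so $\Ex Z/M=\varepsilon\Lambda^3\to\infty$. By \eqref{eq:chernoff}, $\Prob\{Z\ge M\}\to1$ uniformly. Concavity of $1-e^{-x}$ gives $1+k\varepsilon\ge(\Lambda'/\Lambda)R_k(\kappa)$, which suffices if $k=L$. If $k<L$, then $k\ge\Lambda^2$, and so $R_k(\kappa)\ge1+\Lambda-\Lambda^2/(2k)\ge R_L(\kappa)-1/2$.
\end{proof}

\subsection{Long forecasts and full clairvoyance}

For long horizons, the two worst-case ratios agree up to an additive term that vanishes.

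\begin{theorem}
\label{the:three}
As $\kappa=N/M\to\infty$, both $\mathcal R_L^{\Wh}(N,M)$ and $\mathcal R_L^0(N,M)$ equal
\[
\ln\kappa-\ln\ln\kappa+\ln2+o(1),
\]
uniformly in $M\ge1$ and $\frac12(\ln\kappa)^2\le L\le\infty$.
\end{theorem}

\begin{proof}
Put $\theta=\Lambda-\ln\Lambda+\ln2-1$, so that $2\kappa e^{-\theta-1}=\Lambda$. The claimed value is $\theta+1+o(1)$. Throughout, $\kappa$ is large.

\smallskip\noindent
\emph{Upper bound on $\mathcal R_L^{\Wh}$.} Let
\[
K_0=\theta+\frac{\Lambda}{\theta-1},\qquad K=K_0+\frac2\theta=\theta+1+o(1).
\]
We show that, under any forecast policy, each patient satisfies
\begin{equation}
\label{eq:each}
\frac{s\Delta}{K-2\Delta}\le\frac1{K_0}\Bigl(\theta u+\frac{2e^{-\theta-1}}{\theta-1}\Bigr).
\end{equation}
If $\Delta\le1/\theta$, then $K-2\Delta\ge K_0$, and \eqref{eq:each} follows from the second inequality of Lemma~\ref{lma:smooth}(b) with $a=\theta$. If $\Delta>1/\theta$, the first inequality with $a=\ln(2\theta)$ gives $\Delta\le au/s+\Delta/2$. The left side of \eqref{eq:each} is then at most $2\ln(2\theta)u/(K-2)$. For large $\kappa$ this is at most $\theta u/K_0$, since the first coefficient of $u$ tends to $0$ and the second to $1$.

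Summed over patients, the right sides of \eqref{eq:each} total at most $[\theta M+M\Lambda/(\theta-1)]/K_0=M$. Corollary~\ref{cor:criterion} now gives $\mathcal R_L^{\Wh}\le K$.

\smallskip\noindent
\emph{Lower bound on $\mathcal R_L^0$.} Take $\varepsilon=2/\Lambda$, $\delta=\Lambda^{-1/4}$, $J=\lceil\Lambda^{3/4}\rceil$, and
\[
k=\Bigl\lfloor\frac{\ln(\kappa\varepsilon)-\ln(1+\delta)}{-\ln(1-\varepsilon)}\Bigr\rfloor .
\]
Then
\[
\varepsilon k=\bigl(\Lambda-\ln\Lambda+\ln2+o(1)\bigr)\Bigl(1-\frac\varepsilon2+O(\varepsilon^2)\Bigr)+O(\varepsilon)=\theta+o(1).
\]
In particular, $2J-2\le k\le\Lambda^2/2\le L$, so Proposition~\ref{pro:examples}(b) applies. The choice of $k$ ensures that $\Ex Z\ge(1+\delta)JM$. By \eqref{eq:chernoff}, $\Prob\{Z<JM\}\le\exp(-\Lambda^{1/4}/4)=o(1/\Lambda)$. Since $\varepsilon J\to0$, we obtain $\mathcal R_L^0\ge\theta+1+o(1)$.
\end{proof}

\begin{remark}[Interpretation of the extremal cohort]
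A prophet profits by choosing unusually long episodes. When shocks are very frequent, long episodes are too rare. When shocks are very infrequent, few episodes start and there is little to choose from. The shock probability $2/\ln(N/M)$ balances the two effects and produces the terms $-\ln\ln\kappa+\ln2$.
\end{remark}

\section{Comparison with other priority rules}
\label{s:others}

The benchmarks of \citet{nmpg26} include round-robin calling and the myopic rule, which ranks patients by $r_nx$. A stronger competitor is the \emph{total-effect rule}, which ranks them by $r_nx/s_n$. By \eqref{eq:balance}, this is the entire discounted benefit of a call if no later call is made. It coincides with the Whittle index on $[z_\infty,1]$. The next result shows that the shape of the index below $z_\infty$ matters for Theorem~\ref{the:main}.

\begin{proposition}
\label{pro:others}
Let $M=1$ and $L<\infty$.
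\begin{enumerate}[label=\textup{(\alph*)}]
\item For each $N$, the worst-case ratio of $V^L$ to the value of the myopic rule is at least $N$. The same holds for round-robin calling.
\item The worst-case ratio of $V^L$ to the value of the total-effect rule, over all $N$, is at least $L+2$.
\end{enumerate}
\end{proposition}

\begin{proof}
All initial beliefs are $1$.

(a) Let $r_1=1$ and $r_n=r<p_1$ for $n\ge2$. Patient $1$ always has myopic priority at least $p_1$, so the myopic rule calls no one else. Its value tends to $1$ as $p_n,q_n\downarrow0$ for $n\ge2$. In the same limit, followed by $\beta\uparrow1$, calling every other patient once and then patient $1$ forever earns $1+(N-1)r$. Let $r$ and $p_1$ tend to $1$.

For round-robin calling, let $r_1=1$, $p_1\uparrow1$, $r_n\downarrow0$ for $n\ge2$, and $\beta\uparrow1$. Its value tends to $1/N$, whereas always calling patient $1$ earns at least $1$.

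(b) Take $N-1$ patients as in Section~\ref{s:examples}, with persistence $\rho$. Their priorities never exceed $1/(1-\rho)$. Add a patient $1$ with $r_1>1/(1-\rho)$, and let all recovery probabilities tend to $0$ and $\beta\uparrow1$. The priority of patient $1$ is always at least $r_1p_1/s_1$, which tends to $r_1$. Near the limit, the rule therefore calls only patient $1$, and its value tends to $r_1$.

The prophet calls patient $1$ at the start of each of that patient's episodes. In all other periods it acts as in the proof of Proposition~\ref{pro:examples}(a). In the limit it earns at least
\[
r_1+(1-p_1)(L+1)\,\Prob\{\mathrm{Bin}(N-1,(1-\rho)\rho^L)\ge1\}.
\]
Let $N\to\infty$, then $p_1\downarrow0$, $\rho\downarrow0$, and $r_1\downarrow1$.
\end{proof}

\section{Conclusions}
\label{s:concl}

In the reset-type adherence model, perfect monitoring together with a perfect $L$-period forecast multiplies the reward of Whittle's policy by at most $L+1$ when $L\ge2$. No nonanticipative controller can guarantee a smaller factor. With unlimited foresight, the factor is at most $3+\ln(N/M)$. As $N/M$ grows, the worst case of Whittle's policy matches that of the fully observed optimum up to $o(1)$. These are worst-case statements about total reward, and monitoring may still be valuable in a particular cohort.

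The exact ratio of Whittle's policy remains open when $H_L<3$, where we show only that it lies between $H_L$ and $3$. Other questions are whether the forced-capacity Lagrangian index policy of \citet{nmpg26} has the same minimax property, and how the ratios change under counterfactual structures other than that of Remark~\ref{rem:coupling}.

\appendix

\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lma:index} (properties of the index)}
\label{app:index}

(a) The slope $\ell$ is nondecreasing on $[0,z_\infty)$, so $m$ is convex on $[0,z_\infty]$. It agrees with $rx/s$ at $0$ and on $[z_\infty,1]$, which gives the bound.

(b) Let $\Theta=1+\beta+\cdots+\beta^T$, where $\Prob\{T=k\}=(1-\rho)\rho^k$ for $k\ge0$. Then $\Ex\Theta=1/s$. Since $z_k-z_{k-1}=z_\infty(1-\rho)\rho^k$, Jensen's inequality gives
\[
\int_0^1e^{-\theta\ell(z)}\,\mathrm dz
=z_\infty\Ex e^{-\theta\Theta}+(1-z_\infty)e^{-\theta\Ex\Theta}
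\le\Ex e^{-\theta\Theta}\triangleq E .
\]
Condition on whether $T=0$, and use the convexity bound $e^{-\beta x}\le1-\beta+\beta e^{-x}$. This yields
\[
E=e^{-\theta}\bigl(1-\rho+\rho\,\Ex e^{-\theta\beta\Theta}\bigr)\le e^{-\theta}(s+\sigma E).
\]
Hence $E\le s/(e^\theta-\sigma)$.\qed

\subsection{Proof of Lemma~\ref{lma:smooth} (smooth bounds on the forecast gain)}
\label{app:smooth}

(a) Let $u^{(k)}=s\sigma^k$ for integers $0\le k\le L$. We first show that
\begin{equation}
\label{eq:corner}
u^{(k)}(1+ks)\le\chi_L(u^{(k)}).
\end{equation}
For finite $L$, Bernoulli's inequality gives $(u^{(k)})^{1/L}\le(1-s)^{k/L}\le1-ks/L$. For $L=\infty$, use $u^{(k)}\le e^{-ks}$. In both cases $R_L(1/u^{(k)})\ge1+ks$, which is \eqref{eq:corner}.

For $1\le k\le L$, the affine bound $s(ku+\sigma^k)$ on $s\Delta$ from Proposition~\ref{pro:forecast}(a) equals $u^{(j)}(1+js)$ at $u=u^{(j)}$, for $j=k-1$ and $j=k$. By \eqref{eq:corner} and concavity, it is at most $\chi_L$ on $[u^{(k)},u^{(k-1)}]$.

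It remains to treat the two ends of the range. If $u\ge u^{(0)}=s$, then $s\Delta\le s\le u\le\chi_L(u)$. If $L<\infty$ and $u\le u^{(L)}$, Proposition~\ref{pro:forecast}(b) gives $s\Delta\le(1+Ls)u$, which is at most $\chi_L(u)$ by \eqref{eq:corner} and concavity. If $L=\infty$, only $u=0$ remains, and then $\Delta=0$.

(b) Write $a/s=k+\gamma$, with $k$ an integer and $0\le\gamma<1$. Average the bounds of Proposition~\ref{pro:forecast}(a) for $k$ and $k+1$, with weights $1-\gamma$ and $\gamma$. Using $\sigma\le e^{-s-s^2/2}$ and $sk\ge a-1$, we obtain
\[
\Delta\le\frac{au}{s}+\sigma^k(1-\gamma s)
\le\frac{au}{s}+e^{-a-ks^2/2}
\le\frac{au}{s}+e^{-a}e^{-s(a-1)/2}.
\]
This implies the first inequality. For the second, multiply by $s$ and use $se^{-s(a-1)/2}\le2/(e(a-1))$.\qed

\subsection{Proof of Lemma~\ref{lma:scalar} (the scalar inequality)}
\label{app:scalar}

The function $\Gamma$ vanishes at $0$, is affine between consecutive points of $0<s\sigma^2<s\sigma<s$, and is constant after $s$. Its value at $u=s\sigma^k$ is $\sigma^k(1+ks)$ for $k=0,1,2$. Since $B$ is increasing and concave with $B(0;c,\sigma)=0$, it suffices to check these three points. By \eqref{eq:B}, the required inequality at $u=s\sigma^k$ is
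\[
Q_k\triangleq(1+ks)\Bigl(\sigma^k+\frac{u}{e^{bu}-1}\Bigr)\le3c .
\]
From $e^x-1\ge x+x^2/2$ we have
\begin{equation}
\label{eq:expbound}
\frac{u}{e^{bu}-1}\le\frac1b-\frac{u}{2+bu}.
\end{equation}

\smallskip\noindent
\emph{Case $\sigma\le1/2$.} Here $c=1/2$ and $b=2$, so $2Q_k\le(1+ks)(1+2\sigma^k)$. For $k=0,1,2$, the difference $3-(1+ks)(1+2\sigma^k)$ equals
\[
0,\qquad s(1-2\sigma),\qquad 2\sigma s(1-2\sigma),
\]
respectively. All three are nonnegative.

\smallskip\noindent
\emph{Case $\sigma>1/2$.} Here $s<1/2$, $b=16/9$, and $3c=5/3$. First, $Q_0\le25/16$. For $k=1,2$ we have $u\le s\sigma\le1/4$, so $2+bu\le5/2$. Then \eqref{eq:expbound} gives
\[
Q_k\le(1+ks)\sigma^k\Bigl(1-\frac{2s}{5}\Bigr)+\frac9{16}(1+ks).
\]
Now $(1+s)\sigma\le1$ and $(1+2s)\sigma^2=1-3s^2+2s^3\le1-2s^2$. Using also $1-2s/5\ge4/5$,
\[
Q_1\le\frac{25}{16}+\frac{13}{80}s<1.65,
\qquad
Q_2\le\frac{25}{16}+\frac{29}{40}s-\frac85s^2
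\le\frac{25}{16}+\frac5{32}\Bigl(\frac{29}{40}\Bigr)^2<1.65 .
\]
Thus $Q_k<5/3$ for $k=0,1,2$.\qed

\end{document}
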